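# Almost global formation control for manipulator end-effectors with separated workspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that workspace geometry governs whether virtual springs can bring fixed-base manipulators into formation from almost every initial state. For planar revolute arms whose workspaces are non-overlapping discs, on a triangulated sensing graph, a memoryless passive law with gravity compensation achieves any reachable shape almost globally, singular postures included. It uses no communication, common frame or base positions. Neither workspace hypothesis can be dropped: a void or an overlap, however small, can defeat every locally Lipschitz static stabilizer that varies continuously with the base positions. For a class of spatial arms with ball workspaces, we prove almost global convergence for super stable frameworks under a separation condition. We also prove it for the unmodified distance-based law when the arms are short compared with an infinitesimally rigid shape with no three collinear points. Under the same conditions, arbitrary revolute arms confined by barriers to singularity-free balls converge from every admissible state.

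## I. Introduction

This paper asks from which initial states virtual springs can bring the end-effectors of fixed-base manipulators into a prescribed shape. The question arises when several arms must take up the grasp points of a large payload whose position and orientation are left free.

Wu, Jayawardhana, Garcia de Marina and Xu [1] formulated this problem. They solved it by combining distance-based gradient control with Jacobian-transpose control [2], for initial states close to the desired shape and away from kinematic singularities. The extensions to underactuated arms [3], [4] also assume that singularities are avoided. More is known for point agents. On triangulated graphs, suitable gradient laws attain the prescribed distances almost globally [5]. A recent law with auxiliary states and scalar communication attains a planar shape almost globally on any connected graph [6].

These global results concern agents that can move anywhere. An outstretched arm, by contrast, resists a radial force with no joint torque. A team can therefore jam with its springs loaded, although the shape is reachable elsewhere. The reachable placements of the shape may even form a disconnected set. Our starting point is the assumption of disjoint workspaces, which is stated in [1] but not used in the stability analysis there.

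Our first main result (Theorem III.1) shows that separated ball-shaped workspaces rule out stable jams. In the plane, on triangulated graphs and with sufficiently stiff angle springs, it suffices that the discs do not overlap. For a super stable framework of affine dimension $p$, with sufficient prestress, it suffices that no $(p-1)$-dimensional affine subspace meets $p+1$ balls. The theorem also covers the unmodified law of [1] on infinitesimally rigid frameworks in general position, when the arms are short enough. To our knowledge, these are the first almost global guarantees for memoryless passive control of such formations.

Our second main result (Theorem IV.1) treats uncertain arms whose workspaces have no void. With an integrator, large damping, and bounded initial velocities and integrator states, it tolerates unknown gravity and, in the plane, link-length errors of any size. Our third (Theorem V.1) shows that neither planar workspace hypothesis can be dropped, even for centralized static feedback, and that disjointness alone does not suffice in space.

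Several ingredients are known. Our quadratic potentials are complex-Laplacian energies [7] and stress energies [8], the latter used for vehicle formations in [9]. Separated families come from geometric transversal theory [10]. Hidden convexity was found in other problems for small balls [11] and for disjoint balls [12]. Our analysis of singular postures follows the Morse theory of arm maps [13], in the spirit of [14]. The main new step is Proposition III.1, which excludes equilibria supported by the workspace boundaries.

Section II formulates the problem. Section III gives the gradient-based design and Section IV its robust version. Section V discusses the necessity of the hypotheses, and Section VI concludes.

## II. Preliminaries and Problem Formulation

*Notation.* We write $|\cdot|$ for the Euclidean norm of a single vector and $\|\cdot\|$ for that of a stacked vector. Symbols without an agent index denote stacked vectors or block diagonal matrices. We put $a_+=\max(a,0)$ and identify $\mathbb R^2$ with $\mathbb C$ when convenient. Rigid motions preserve orientation.

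### A. Manipulator dynamics and workspaces

Consider $N\ge3$ fully actuated revolute arms
$$H_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=u_i,\qquad x_i=h_i(q_i)\in\mathbb R^m,\tag{1}$$
where $m\in\{2,3\}$ and $q_i$ ranges over a torus. All maps are real analytic, $H_i$ is positive definite, $C_i$ is linear in $\dot q_i$, and $\dot H_i=C_i+C_i^T$. Let $J_i=\partial h_i/\partial q_i$. As in [1], joint limits and link collisions are not modeled.

Arm $i$ has a closed ball $\mathcal B_i$ with center $b_i$ and radius $r_i$, a radius $\rho_i\le r_i$, a posture set $\mathcal Q_i$ and a barrier $U_i$. It is of one of two kinds.

**Void-free arms.** For $m=2$, the arm is a planar chain with link lengths $l_1,\dots,l_n$, none of which exceeds the sum of the others. For $m=3$, it is such a chain with $\sum_k\pm l_k\ne0$ for all choices of signs, and one more joint turns the plane of the chain about an axis in that plane through the base. Here $\mathcal B_i$ is the entire workspace, so $b_i$ is the base and $r_i=\sum_k l_k$. We set $\rho_i=r_i$ and $U_i=0$. The set $\mathcal Q_i$ is the whole torus, including all singular postures.

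**Confined arms.** The kinematics are arbitrary. The designer chooses a ball $\mathcal B_i$ and a connected component $\mathcal Q_i$ of $h_i^{-1}(\operatorname{int}\mathcal B_i)$ on which $J_i$ has rank $m$. For any $0<\rho_i<r_i$, we set
$$U_i(x_i)=\frac{(|x_i-b_i|^2-\rho_i^2)_+^4}{r_i^2-|x_i-b_i|^2}.$$

In both cases the sublevel sets of $U_i\circ h_i$ in $\mathcal Q_i$ are compact. Let $\mathcal Q=\prod_i\mathcal Q_i$.

### B. Formation graph and desired shape

Let $\mathcal G$ be a connected undirected graph on the arms, and let $x^*$ be a reference configuration of distinct points. For an edge $k=(i,j)$, put
$$z_k=x_i-x_j,\qquad z_k^*=x_i^*-x_j^*,\qquad d_k=|z_k^*|,\qquad e_k=|z_k|^2-d_k^2 .$$
The desired shape $\mathcal S$ consists of all images of $x^*$ under rigid motions. Its reachable part and the target set are
$$\mathcal S_W=\{x\in\mathcal S:|x_i-b_i|\le\rho_i\ \ \forall i\},\qquad \mathcal T=\{(q,0):q\in\mathcal Q,\ h(q)\in\mathcal S_W\}.$$

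### C. Almost global formation control problem

**Problem II.1.** Suppose that $\mathcal S_W\neq\emptyset$. Design laws $u_i$ that use only $q_i$, $\dot q_i$ and the relative positions of neighboring end-effectors, such that

1. $\mathcal T$ is asymptotically stable, and
2. $(q,\dot q)$ converges to a point of $\mathcal T$ for almost every initial state with $q(0)\in\mathcal Q$.

No element of $\mathcal S_W$ is known to the arms.

## III. Gradient-based Control Design

### A. Virtual springs

We use the potential
$$V(x)=\frac14\sum_ke_k^2+\frac\kappa2Q(x),\qquad\kappa>0,\tag{2}$$
where $Q$ is a positive semidefinite quadratic form that vanishes on $\mathcal S$. There are three settings.

**S1 (Non-overlapping discs).** Here $m=2$ and the discs $\mathcal B_i$ have disjoint interiors. The graph is *triangulated*: any two edges are linked by a chain of triangles in which consecutive triangles share an edge. For all $i\ne j$ define the complex ratio $s_{ij}=(x_i-x_j)/(x_i^*-x_j^*)$, written $s_k$ on an edge. Let
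$$Q(x)=\sum|s_k-s_l|^2,$$
summed over the pairs of edges that lie in a common triangle. Then $Q(x)=0$ exactly when all the $s_{ij}$ are equal.

**S2 (Separated balls).** The affine span of $x^*$ has dimension $p\le m$, and no affine subspace of dimension $p-1$ meets $p+1$ of the balls. We take $Q(x)=\sum_k\omega_k|z_k|^2$, where the weights make the framework *super stable*:

- The form $\sum_k\omega_k(v_i-v_j)^2$ on $\mathbb R^N$ is positive semidefinite. Its kernel consists of the vectors $(\ell(x_i^*))_i$ with $\ell$ affine.
- Every affine image of $x^*$ with $e=0$ is congruent to $x^*$.

**S3 (Short arms).** The framework $(\mathcal G,x^*)$ is infinitesimally rigid, and any $m$ of its points are affinely independent. We take $Q=0$. The radii will be required to be small.

*Remark III.1.* Setting S1 includes minimally rigid graphs, and it holds for the arms, bases and graph of the planar example in [1]. Weights for S2 exist whenever $\mathcal G$ is grown from a $(p+1)$-clique by joining each new vertex to an existing $(p+1)$-clique. Indeed, one can add up the forms $(\sum_i c_iv_i)^2$, where $c$ is the affine dependence of each $(p+2)$-clique so created. Setting S2 admits collinear and flat shapes, such as beams and panels, which need not be infinitesimally rigid.

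### B. Closed-loop system

Consider the law
$$u_i=-K_PJ_i^T\big(\nabla_{x_i}V+\nabla U_i\big)-K_D\dot q_i+G_i(q_i).\tag{3}$$
The gradient $\nabla_{x_i}V$ involves only neighbors of $i$. Since $V$ is invariant under rigid motions, each arm can evaluate (3) in its own right-handed frame. For void-free arms, (3) is the distance-based law of [1] in S3, and also in S2 when the shape is a simplex. In the rest of S2, it is that law with $e_k$ replaced by $e_k+\kappa\omega_k$.

**Theorem III.1.** *Let each arm be void-free or confined, and let $\mathcal S_W\ne\emptyset$. There are positive thresholds $\kappa^*$ and $r^*$ such that (3) solves Problem II.1, for all $K_P,K_D>0$, in each of the following cases.*

1. *S1 holds and $\kappa\ge\kappa^*$. Here $\kappa^*$ depends only on $(\mathcal G,x^*)$ and an upper bound $\bar r$ on the radii.*
2. *S2 holds and $\kappa\ge\kappa^*$. If $p=m$, then $\kappa^*$ depends only on $(\mathcal G,x^*,\omega)$. If $p<m$, it also depends on a margin $\gamma>0$ by which all radii can be enlarged without violating S2.*
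3. *S3 holds and all $r_i\le r^*$. Here $r^*$ depends only on $(\mathcal G,x^*)$.*

*If all arms are confined, then every solution with $q(0)\in\mathcal Q$ converges to a point of $\mathcal T$ and stays in a compact set free of kinematic singularities.*

*Remark III.2.* The margin $\gamma$ always exists, because the balls are compact. The closed loop is passive: under external end-effector forces $f_i$, the energy $E$ defined below satisfies $\dot E=\sum_if_i^T\dot x_i-K_D\|\dot q\|^2$.

Let $F_i=-\nabla_{x_i}V$ be the spring force on end-effector $i$. We call $x\in\prod_i\mathcal B_i$ *balanced* if there are $\mu_i\ge0$ with
$$F_i=\mu_i(x_i-b_i),\qquad \mu_i=0\ \text{ whenever } |x_i-b_i|<\rho_i.\tag{4}$$
The following statement is proved in Section III-C.

**Proposition III.1.** *If $\mathcal S_W\neq\emptyset$, then in each of the three cases of Theorem III.1 every balanced configuration belongs to $\mathcal S$.*

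*Proof of Theorem III.1:* Let $P(q)=K_P\big(V(x)+\sum_iU_i(x_i)\big)$ with $x=h(q)$. The closed loop is
$$H\ddot q+C\dot q=-\nabla P-K_D\dot q .$$

*Part 1.* We show that at a critical point of $P$ with positive semidefinite Hessian, $x\in\mathcal S_W$.

For a confined arm, $J_i$ has full rank, so $F_i=\nabla U_i$ and (4) holds. For a void-free arm, (4) is trivial if $F_i=0$. Otherwise $J_i^TF_i=0$ with $F_i\ne0$. Up to the factor $K_P$, the Hessian in the joints of this arm is
$$\mathcal H(\xi)=(J_i\xi)^T(\nabla^2_{x_i}V)(J_i\xi)-F_i^TD^2h_i[\xi,\xi].$$

Suppose the arm is planar, and use the absolute link angles $\theta_k$ as coordinates. Then $J_i^TF_i=0$ says that every link is parallel to $F_i$. Put $\tilde l_k=l_k$ if link $k$ points along $F_i$, and $\tilde l_k=-l_k$ otherwise. For some real $c$,
$$\mathcal H(\xi)=c\Big(\sum_k\tilde l_k\xi_k\Big)^2+|F_i|\sum_k\tilde l_k\xi_k^2 .$$
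If two of the $\tilde l_k$ are negative, a nonzero $\xi$ supported on them with $\sum_k\tilde l_k\xi_k=0$ gives $\mathcal H<0$. If exactly one is negative, say $\tilde l_1$, put $L=\sum_{k>1}l_k\ge l_1$. Then
$$\mathcal H(1,t,\dots,t)=c(Lt-l_1)^2+|F_i|(Lt^2-l_1).$$
At $t=l_1/L$ this is nonpositive and has positive derivative, so it is negative for slightly smaller $t$. Hence all $\tilde l_k$ are positive. The arm is stretched along $F_i$, which gives (4).

Suppose the arm is spatial. Let $\psi$ be the angle of the extra joint, $a(\theta)$ the signed distance of the end-effector from its axis, and $F^\perp$ the component of $F_i$ normal to the plane of the chain. If $F^\perp=0$, the planar argument applies with $\psi$ fixed. If $F^\perp\ne0$, criticality in $\psi$ gives $a=0$, so $\partial_\psi h_i=\partial^2_\psi h_i=0$. Thus
$$\mathcal H_{\psi\psi}=0,\qquad \mathcal H_{\psi\theta_k}=-F^\perp\,\partial a/\partial\theta_k .$$
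Semidefiniteness forces $\partial a/\partial\theta_k=0$ for all $k$. Every link is then perpendicular to the axis, so $a=\sum_k\pm l_k\ne0$, a contradiction.

Therefore $x$ is balanced, and $x\in\mathcal S$ by Proposition III.1. It follows that $F=0$, hence $\nabla U_i=0$ for all $i$, and $x\in\mathcal S_W$.

*Part 2.* The energy $E=\frac12\dot q^TH\dot q+P$ has compact sublevel sets and satisfies $\dot E=-K_D\|\dot q\|^2$. Let $W=E+\alpha\nabla P^TH\dot q$. Then
$$\dot W=-K_D\|\dot q\|^2-\alpha\|\nabla P\|^2+\alpha\,\dot q^T(\nabla^2P)H\dot q+\alpha\nabla P^T(C^T-K_DI)\dot q .$$
On a compact neighborhood of a given sublevel set of $E$, a small $\alpha>0$ gives $\dot W\le-c(\|\dot q\|^2+\|\nabla P\|^2)$ with $c>0$. On that neighborhood the norm of the vector field is comparable to $\|\dot q\|+\|\nabla P\|$, and this quantity bounds $\|\nabla W\|$ up to a constant. Moreover, $W$ is $C^2$ and subanalytic, and $W=P$ when $\dot q=0$.

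Apply Lemma A.1 of the Appendix to the sets $\{E\le n\}$, $n\in\mathbb N$. Every solution converges to rest at a critical point of $P$, and for almost every solution the Hessian there is positive semidefinite. Part 1 then gives requirement 2. If all arms are confined, Part 1 does not use the Hessian, so every solution converges to $\mathcal T$. It stays in a sublevel set of $E$, which contains no singular posture.

*Part 3.* Zeros of $P$ are minima, so Part 1 gives $\mathcal T=\{E=0\}$. This compact set is stable because $E$ does not increase. By the Łojasiewicz inequality recalled in the Appendix, all critical points of $P$ near its zero set are zeros. Solutions that start near $\mathcal T$ therefore converge to it. Q.E.D.

### C. Balanced configurations

*Proof of Proposition III.1:* Moving $x^*$ rigidly changes neither $V$ nor $\mathcal S$, so we assume $x^*\in\mathcal S_W$. Let $x$ be balanced and put $\delta=x^*-x$. With $e=e(x)$ held fixed, define symmetric operators $\Omega$ and $M$ by
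$$\langle v,\Omega v\rangle=\kappa Q(v)+\sum_ke_k|v_i-v_j|^2,\qquad\langle v,Mv\rangle=\sum_i\mu_i|v_i|^2 .$$
Then $F=-\Omega x$ and $\sum_iF_i=0$.

If $\mu_i>0$, then $|x_i^*-b_i|\le|x_i-b_i|$. Squaring, multiplying by $\mu_i$ and summing gives $2\langle F,\delta\rangle+\langle\delta,M\delta\rangle\le0$. Also,
$$2\langle F,\delta\rangle=\langle x,\Omega x\rangle-\langle x^*,\Omega x^*\rangle+\langle\delta,\Omega\delta\rangle .$$
Hence
$$\kappa Q(x)+\|e\|^2+\langle\delta,(\Omega+M)\delta\rangle\le0.\tag{5}$$
Since $Q(\delta)=Q(x)$, this is the same as
$$2\kappa Q(x)+\sum_ke_k\big(e_k+|z_k^*-z_k|^2\big)+\sum_i\mu_i|\delta_i|^2\le0.\tag{6}$$
Only compressed springs, those with $e_k<0$, contribute negative terms. We show that separation prevents them from outweighing the rest.

*Part 1: setting S1.* Suppose $x\notin\mathcal S$. Then $e\ne0$, since otherwise (6) also gives $Q(x)=0$. Put $\varepsilon=\kappa^{-1/2}$, assumed small, and $\tau=Q(x)^{1/2}$. Implied constants depend only on $(\mathcal G,x^*)$ and $\bar r$. Define
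$$\operatorname{Var}(y)=\min_{c\in\mathbb C}\sum_i\mu_i|y_i-c|^2=\sum_{i<j}w_{ij}|y_i-y_j|^2,\qquad v=\operatorname{Var}(x^*),$$
where $w_{ij}=\mu_i\mu_j/\sum_l\mu_l$, or $w_{ij}=0$ if all $\mu_l$ vanish. We derive incompatible bounds on $v$.

Let $s$ be a ratio $s_{ij}$ of largest modulus. Three discs with disjoint interiors have no common point, so $s\ne0$. Differences of ratios are linear in $x$ and vanish on the kernel of $Q$, so $s_{ij}=s+O(\tau)$ for all pairs.

Let $\Delta=\min\{2,\max_{i\neq j}|1-s_{ij}|\}>0$. A compressed edge has $|s_k|<1$, hence $|1-s_k|\le\Delta$. Thus (6) gives
$$2\kappa\tau^2+\|e\|^2=O(\|e\|\Delta^2).$$
It follows that $\|e\|=O(\Delta^2)$, $\tau=O(\varepsilon\Delta)$ and $s=O(1)$. In particular $s\ne1$, and
$$1-s_{ij}=(1-s)(1+O(\varepsilon)),\qquad \sum_i\mu_i|\delta_i|^2\ge\operatorname{Var}(\delta)=|1-s|^2\,v\,(1+O(\varepsilon)).\tag{7}$$

We next improve the bound on $\tau$. On a compressed edge write $s_k=|s_k|\zeta$ with $|\zeta|=1$. Then $|1-\zeta|\le2|1-s_k|$, so
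$$e_k+|z_k^*-z_k|^2=2d_k^2(|s_k|^2-\operatorname{Re}s_k)\le d_k^2|s_k||1-\zeta|^2\le4d_k^2|s||1-s_k|^2 .$$
Together with (6) and (7), this gives $v=O(|s|\|e\|)$.

Since $\sum_iF_i=0$, two of the forces, say $F_i$ and $F_j$, have norm at least $N^{-3/2}\|F\|$. By (4), $\mu_l\ge|F_l|/\bar r$ for all $l$. Also $v\ge\frac12\min(\mu_i,\mu_j)|x_i^*-x_j^*|^2$. Hence
$$\|F\|=O(v)=O(|s|\|e\|).$$
Now $F=-\frac\kappa2\nabla Q(x)+O(|s|\|e\|)$, and $\tau=O(\|\nabla Q(x)\|)$ because $Q$ is positive semidefinite. Therefore $\tau=O(\varepsilon^2|s|\|e\|)$, which yields
$$s_{ij}=s\big(1+O(\varepsilon^2\|e\|)\big),\qquad\kappa\tau^2=O(\varepsilon^2|s|^2\|e\|).\tag{8}$$
In particular $e_k=d_k^2(|s|^2-1)+O(\varepsilon^2\|e\|)$. So the number $g=-\sum_kd_k^2e_k$ is nonzero, and $\|e\|=O(|g|)$.

Drop $2\kappa Q(x)+\|e\|^2$ from (6), use (7), and divide by $|1-s|^2$. We obtain $g>0$ and
$$v\le g\,(1+O(\varepsilon)).\tag{9}$$

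For the opposite bound, let $y=x-b$. Since the discs do not overlap,
$$|y_i-y_j|\le r_i+r_j\le|b_i-b_j|,$$
so $\operatorname{Var}(y)\le\operatorname{Var}(b)$. Since $\sum_i\mu_iy_i=\sum_iF_i=0$, we also have $\operatorname{Var}(b)=\operatorname{Var}(x)-2\langle F,x\rangle+\operatorname{Var}(y)$. Consequently
$$\operatorname{Var}(x)\ge2\langle F,x\rangle=-2\kappa\tau^2-2\sum_ke_kd_k^2|s_k|^2 .$$
Using (8) and dividing by $|s|^2$ gives $v\ge2g\,(1+O(\varepsilon))$. For small $\varepsilon$ this contradicts (9).

*Part 2: setting S2.* Here $\Omega$ and $M$ act identically on each Cartesian coordinate, and we regard them as $N\times N$ matrices. We prove that $\Omega+M\succeq0$ for large $\kappa$, using two facts.

(i) *If $v^T\Omega v<0$, there is an affine $\ell$ with $v_i\ell(x_i^*)>0$ whenever $v_i\neq0$.*

Take $\|v\|=1$. Since $e_k\ge-d_k^2$,
$$\kappa\sum_k\omega_k(v_i-v_j)^2<\sum_kd_k^2(v_i-v_j)^2 .$$
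So $v$ is within $O(\kappa^{-1/2})$ of a unit vector $v^0=(\ell_0(x_i^*))_i$ with $\ell_0$ affine. By separation, any $p+1$ points of $x^*$ are affinely independent. Hence $v^0$ has at most $p$ zero entries, and a small change of $\ell_0$ gives these entries any prescribed signs. The conclusion of (i) thus holds for all vectors near $v^0$. Compactness of the set of such $v^0$ gives a threshold for $\kappa$ that depends only on $(\mathcal G,x^*,\omega)$.

(ii) *There is an affine image $\tilde x$ of $x^*$, whose affine span has dimension $p$, with the following property. Let $\Pi$ be the orthogonal projection onto that span, and let each $x_i'$ lie on the segment $[x_i,b_i]$. Then any $p+1$ points remain affinely independent along the segment from $\tilde x$ to $\Pi x'$.*

If $p=m$, take $\tilde x=x^*$. All points then stay in their balls. If $p<m$, note that (6) implies $\kappa Q(x)\le2\sum_kd_k^4$. For large $\kappa$, some affine image $\tilde x$ of $x^*$ therefore satisfies $|\tilde x_i-x_i|\le\gamma$ for all $i$. The enlarged ball of radius $r_i+\gamma$ contains $\tilde x_i$, so the span of $\tilde x$ has dimension $p$. This ball also contains $\Pi x_i$ and $\Pi b_i$, because $|\Pi x_i-x_i|\le\gamma$ and $|\Pi b_i-b_i|\le|\tilde x_i-b_i|$. Convexity and separation of the enlarged balls give (ii).

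Suppose now that $\Omega+M$ is not positive semidefinite. Then neither is $\Omega+M+\epsilon I$ for small $\epsilon>0$. So there are $v\neq0$ and $\vartheta>1$ with
$$\Omega v=-\vartheta(M+\epsilon I)v,$$
and in particular $v^T\Omega v<0$. Put $c_i=(\mu_i+\epsilon)v_i$. From $\Omega\mathbf 1=0$ and $\Omega x=-F$ we get
$$\sum_ic_i=0,\qquad\sum_ic_ix_i'=0,\qquad x_i'=x_i-\frac{\mu_i(x_i-b_i)}{\vartheta(\mu_i+\epsilon)}\in[x_i,b_i].$$
Thus $\Pi x'$ has a nonzero affine dependence whose nonzero coefficients have the signs of $v$.

Choose such a dependence with minimal support. By (ii), the support has at least $p+2$ elements. It has no more, since otherwise adding a multiple of a second dependence on it would shrink the support without reversing a sign. Along the segment in (ii), these $p+2$ points have a unique dependence up to scale, and none of its coefficients vanishes. So $\tilde x$, and hence $x^*$, has a dependence $c'$ with the same signs. By (i),
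$$0=\sum_ic_i'\,\ell(x_i^*)>0,$$
a contradiction.

Hence $\Omega+M\succeq0$, and (5) gives $Q(x)=0$ and $e=0$. By super stability, $x$ is congruent to $x^*$. If $p<m$, the congruence can be chosen to preserve orientation. If $p=m$, it does so because no simplex degenerates along the segment from $x$ to $x^*$. Thus $x\in\mathcal S$.

*Part 3: setting S3.* Implied constants depend only on $(\mathcal G,x^*)$. We have $\|\delta\|,\|e\|=O(r^*)$ and $\|\Omega\|,\|F\|=O(\|e\|)$. Infinitesimal rigidity gives $\operatorname{dist}(x,\mathcal S)=O(\|e\|)$ near $x^*$. So we can write
$$\delta=\xi+w,\qquad\xi_i=(R-I)x_i+t,\quad R\in SO(m),\qquad\|w\|=O(\|e\|).$$

Write $x_{ij}=x_i-x_j$. Fix $a>0$, depending only on $x^*$, such that any configurations $x,y$ with $|x_i-x_i^*|,|y_i-x_i^*|\le2a$ satisfy, for distinct indices,
$$\langle x_{ij},y_{ij}\rangle>0\quad\text{and, if }m=3,\quad\langle x_{ij}\times x_{il},\,y_{ij}\times y_{il}\rangle>0.\tag{10}$$
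Take $r^*\le a/2$ and put $\nu_i=|F_i|/a\le\mu_i/2$. Let $y_i=x_i-F_i/\nu_i$, or $y_i=x_i$ if $F_i=0$. Then (10) applies to $x$ and $y$. Since $|\xi_i|^2\le2|\delta_i|^2+2|w_i|^2$, inequality (5) gives
$$(1-O(r^*))\|e\|^2+\langle\xi,\Omega\xi\rangle+\sum_i\nu_i|\xi_i|^2\le0.\tag{11}$$

Choose the origin so that $\sum_i\nu_ix_i=0$. Then also $\sum_i\nu_iy_i=0$. The last two terms of (11) sum to at least $\operatorname{tr}\big((R-I)^T(R-I)Z\big)$, where
$$Z=\sum_i\nu_ix_ix_i^T+\sum_ke_kz_kz_k^T=\sum_i\nu_iy_ix_i^T .$$
We claim that this trace is nonnegative. This is clear if $\nu=\sum_i\nu_i$ vanishes. Otherwise
$$\operatorname{tr}Z=\frac1\nu\sum_{i<j}\nu_i\nu_j\langle x_{ij},y_{ij}\rangle\ge0 .$$
This settles $m=2$, where $(R-I)^T(R-I)$ is a nonnegative multiple of $I$. For $m=3$, the Cauchy–Binet formula gives the sum of the principal $2\times2$ minors of $Z$:
$$\tfrac12\big((\operatorname{tr}Z)^2-\operatorname{tr}Z^2\big)=\frac1\nu\sum_{i<j<l}\nu_i\nu_j\nu_l\langle x_{ij}\times x_{il},\,y_{ij}\times y_{il}\rangle\ge0 .$$
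As $Z$ is symmetric, none of its eigenvalues exceeds $\operatorname{tr}Z$. The matrix $(R-I)^T(R-I)$ is a nonnegative multiple of $I-nn^T$, where $n$ is the unit rotation axis. This proves the claim.

For small $r^*$, (11) now gives $e=0$, and so $x\in\mathcal S$. Q.E.D.

## IV. Robust Redesign for Uncertain Parameters

The law (3) does not use the inertia, but it needs $G_i$ and $J_i$. Following the approximate-Jacobian design of [1], consider instead
$$u_i=-K_P\hat J_i^T\nabla_{x_i}V-K_D\dot q_i+\eta_i,\qquad\dot\eta_i=-\eta_i+u_i.\tag{12}$$
For spatial arms we take $\hat J_i=J_i$. For planar arms we write (1) and (12) in absolute link angles, a change of coordinates that involves no parameters. We then compute $\hat J_i$ from *arbitrary* positive lengths $\hat l_k$.

**Theorem IV.1.** *Let all arms be void-free, let $\mathcal S_W\ne\emptyset$, and let the true arms satisfy one of the three cases of Theorem III.1. For every $K_P>0$ there is $K^*$ with the following property. If $K_D\ge K^*$, then under (12) the state $(q,\dot q)$ converges to a point of $\mathcal T$ for almost every initial state with $\|\dot q(0)\|\le K_D$ and $\|\eta(0)\|\le K_D$.*

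*Proof of Theorem IV.1:* In absolute angles, $\hat J_i=J_i\operatorname{diag}(\hat l_k/l_k)$. So in all cases $K_P\hat J^T\nabla V=\Lambda\nabla P$ for a constant positive diagonal matrix $\Lambda$. Put
$$k=K_D,\qquad y=\dot q+\Lambda\nabla P/k,\qquad\sigma=\eta-G(q).$$
Since $q$ lies on a torus and $C$ is linear in $\dot q$,
$$H\dot y+Cy=-ky+\sigma+O(\|\dot q\|/k),\qquad\dot\sigma=-ky+O(\|\dot q\|).$$
The implied constants are independent of the state and of $k\ge1$. Let $\beta$ be the smallest diagonal entry of $\Lambda$, and define
$$W=\beta P+\frac12y^THy+\frac{\|\sigma\|^2}{2k}-\frac{\sigma^THy}{k},\qquad\mathcal D=k\|y\|^2+\frac{\|\sigma\|^2+\|\nabla P\|^2}{k}.$$
We have $\|y\|,\|\dot q\|=O(\sqrt{\mathcal D/k})$ and $\|\sigma\|\le\sqrt{k\mathcal D}$. Using $\dot H=C+C^T$, we find
$$\dot W=-k\|y\|^2+(\sigma+\beta\nabla P)^Ty-\frac{\|\sigma\|^2+\beta\nabla P^T\Lambda\nabla P}{k}+O\Big(\frac1k+\frac{\|\sigma\|}{k^2}\Big)\mathcal D .$$
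By Young's inequality, the explicit terms are at most
$$-\frac k3\|y\|^2-\frac{\|\sigma\|^2+\beta^2\|\nabla P\|^2}{4k}.$$

For large $k$, we have $W\ge\frac14y^THy+\|\sigma\|^2/(4k)$. The initial states in the theorem satisfy $W\le c_0k^2$ for a constant $c_0$. On the compact set $\{W\le2c_0k^2\}$ we have $\|\sigma\|=O(k^{3/2})$, so the remainder is $O(k^{-1/2})\mathcal D$. Hence $\dot W\le-c\,\mathcal D$ there for large $k$, with $c>0$, and $\{W\le c_0k^2\}$ is forward invariant.

For fixed $k$, the norm of the vector field is comparable to $\sqrt{\mathcal D}$ on these sets, and $\|\nabla W\|=O(\sqrt{\mathcal D})$. Also $W=\beta P$ when $y=\sigma=0$. Lemma A.1 and Part 1 of the proof of Theorem III.1 complete the argument. Q.E.D.

## V. Further Discussion

We now show that the workspace hypotheses are not an artifact of using springs. Fix the arms and the shape, and let one base move continuously with a parameter $\lambda\in[0,\bar\lambda]$. All postures are allowed, so the target set is
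$$\mathcal T_\lambda=\{(q,0):h_\lambda(q)\in\mathcal S\}.$$
An *admissible feedback* is a continuous map $u(\lambda,q,\dot q)$ that is locally Lipschitz in the state. It may be centralized and may use all parameters. We call the family *obstructed* if $\mathcal T_\lambda\neq\emptyset$ for all $\lambda$, yet no admissible feedback meets both requirements of Problem II.1 for all $\lambda$.

By Theorem III.1 with the complete graph, a family of planar void-free arms with non-overlapping workspaces is never obstructed.

**Theorem V.1.** *Obstructed families of each of the following kinds exist.*

*(a) Three planar arms with disjoint outer discs. The first is any prescribed chain whose workspace has a void, and the other two are void-free.*

*(b) Three planar void-free arms. The first two are any prescribed pair with distinct bases whose discs share an interior point, and the third disc is disjoint from both.*

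*(c) Four spatial void-free arms with disjoint balls. The shape may be taken either flat or solid.*

*Proof of Theorem V.1:*

*Part 1.* Suppose that $\mathcal S$ has disjoint closed subsets $\mathcal S^+$ and $\mathcal S^-$ such that

- for every $\lambda$, all reachable placements lie in $\mathcal S^+\cup\mathcal S^-$;
- $\mathcal S^+$ contains a reachable placement for every $\lambda$;
- $\mathcal S^-$ contains one for $\lambda=0$, but none for $\lambda=\bar\lambda$.

We show that the family is then obstructed. By compactness, there is a largest $\lambda_0<\bar\lambda$ for which $\mathcal S^-$ contains a reachable placement. Suppose that an admissible feedback makes $\mathcal T_{\lambda_0}$ asymptotically stable. The part of $\mathcal T_{\lambda_0}$ over $\mathcal S^-$ is compact and isolated from the rest, so it is asymptotically stable by itself.

By the converse Lyapunov theorem [15], there is a smooth nonnegative function near this part that vanishes exactly on it and has negative derivative elsewhere. Take a small compact sublevel set $\mathcal N$ whose image under $h_{\lambda_0}$ misses $\mathcal S^+$. For $\lambda$ slightly above $\lambda_0$, the derivative is still negative on the boundary of $\mathcal N$, and the image still misses $\mathcal S^+$. Thus $\mathcal N$ is forward invariant, has nonempty interior, and is disjoint from $\mathcal T_\lambda$. Requirement 2 fails.

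*Part 2.* In the plane, choose coordinates with $b_1-b_2=D>0$, and let $x_1^*-x_2^*=c$ be real. A placement rotated by $\phi$ is reachable for the first two arms exactly when $ce^{\mathrm i\phi}$ lies in the difference set of their workspaces.

For (a), let the void have radius $\varrho$. Choose the second arm with $r_2<\varrho$ and $D>r_1+r_2$, and take $c=D$. The difference set is the annulus with center $D$ and radii $\varrho-r_2$ and $r_1+r_2$. It excludes $\phi=0$. It admits $\phi=\pm\alpha$, where $D|e^{\mathrm i\alpha}-1|=r_1$ and so $0<\alpha<\pi/3$.

For (b), the difference set is the disc with center $D$ and radius $r_1+r_2>D$. Take $c=-(r_1+r_2-D+\epsilon)$ with small $\epsilon>0$. Again $\phi=0$ is excluded, while $\phi=\pm\alpha$ is admitted for $\alpha=\pi/4$.

In both cases, fix $\beta\in(\alpha,\pi/3)$ and a unit complex number $w$, and put $x_3^*=x_2^*+Lw$. Give the third arm base $Lwe^{\mathrm i\lambda}$ and reach $L|1-e^{\mathrm i\beta}|$, where $0\le\lambda\le\bar\lambda=\beta+\alpha/2$. Since $|1-e^{\mathrm i\beta}|<1$, its disc misses the other two for large $L$.

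A placement has $x_3=Lwe^{\mathrm i\phi}+O(1)$. So the third arm imposes $|\phi-\lambda|\le\beta$, up to an error that tends to zero uniformly as $L\to\infty$. For large $L$:

- the angle $\alpha$ is reachable for all $\lambda$, and $-\alpha$ is reachable for $\lambda=0$;
- angles near $0$ or $\pi$ are never reachable;
- no angle in $(-\pi,0)$ is reachable for $\lambda=\bar\lambda$.

Part 1 applies with $\mathcal S^\pm$ defined by $\pm\phi\in[\phi_0,\pi-\phi_0]$, for a small $\phi_0>0$.

*Part 3.* For (c), write $\mathbb R^3=\mathbb C\times\mathbb R$. Center two balls of radius $\epsilon'$ at $x_1^*=(0,2)$ and $x_2^*=(0,-2)$. Let the third ball have center $(1/2,0)$ and radius $1$, and put $x_3^*=(-1/2-\epsilon,0)$. Take $x_4^*=(Lw,0)$ and a fourth ball like the distant disc of Part 2.

For $\epsilon'=0$, the reachable placements are rotations about the vertical axis, and the computation for (b) applies. For small $\epsilon'>0$, compactness preserves the three properties of Part 1, with $\mathcal S^\pm$ replaced by small closed neighborhoods. The shape is flat for $w=1$ and solid for $w=\mathrm i$. Q.E.D.

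## VI. Conclusion

For planar revolute arms on triangulated graphs, passive virtual springs achieve every reachable shape almost globally when the workspaces have no voids and do not overlap. A single void or overlap can defeat every admissible static feedback. In space, disjointness is not enough, and we have given stronger separation conditions that suffice for the arms and frameworks considered. We have not shown that these spatial conditions are the weakest possible, and the thresholds $\kappa^*$, $r^*$ and $K^*$ have not been optimized.

## Appendix

We use two published results.

- *Łojasiewicz inequality* [16]. If $W$ is $C^1$ and subanalytic near a critical point $\zeta_0$, then $|W-W(\zeta_0)|^\vartheta\le c\|\nabla W\|$ near $\zeta_0$, for some $c>0$ and $\vartheta\in(0,1)$.
- *Center-stable manifold theorem* [17, Theorem III.7]. Suppose the linearization of a $C^1$ vector field at an equilibrium has an eigenvalue with positive real part. Then the equilibrium has a neighborhood such that all solutions remaining in it for all positive time lie on one $C^1$ submanifold of positive codimension.

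The next lemma combines them in a standard way.

**Lemma A.1.** *Let $\dot\zeta=f(\zeta)$ be $C^1$, and let $W$ be $C^2$ and subanalytic. Suppose that on a neighborhood of a compact forward invariant set $\mathcal K$,*
$$\dot W\le-c_1\|f\|^2,\qquad\|\nabla W\|\le c_2\|f\|,\qquad c_1,c_2>0 .$$
*Then every solution in $\mathcal K$ converges to an equilibrium. For almost every initial state in $\mathcal K$, the Hessian of $W$ at the limit is positive semidefinite.*

*Proof:* By LaSalle's principle, the solution accumulates at an equilibrium $\zeta_0$, and $W$ decreases to $W(\zeta_0)$. Unless the solution is constant, the Łojasiewicz inequality gives
$$-\frac{d}{dt}\big(W-W(\zeta_0)\big)^{1-\vartheta}\ge c_3\|\dot\zeta\|$$
near $\zeta_0$, with $c_3>0$. This bounds the length of the path. Once the solution is close enough to $\zeta_0$, it therefore stays nearby and converges to $\zeta_0$.

At an equilibrium, let $A=Df$ and $S=\nabla^2W$. Expanding the two hypotheses gives
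$$2w^TSAw\le-c_1\|Aw\|^2,\qquad\|Sw\|\le c_2\|Aw\|.$$
Since $S$ is symmetric, $|w^TSw|=O(\|Sw\|^2)$. Along $\dot w=Aw$, the function $\varphi=w^TSw$ thus satisfies $\dot\varphi\le-c_4|\varphi|$ with $c_4>0$. If $S$ has a negative eigenvalue, then $\varphi$ can start negative, and $|\varphi|$ grows exponentially. So $A$ has an eigenvalue with positive real part.

Countably many neighborhoods from the center-stable manifold theorem cover all such equilibria. A solution that converges to one of them lies on one of the corresponding submanifolds at some integer time. The flow maps are local diffeomorphisms, so these initial states form a null set. Q.E.D.
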